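# Exact Support and the Number of Latent Factors in Bayesian Nonparametric Covariance Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent factor models with Gaussian process loadings are a standard way to let a covariance matrix depend on predictors. The large support theorem of Fox and Dunson (2015) asserts that a prior with $k\ge k^*$ factors charges every uniform neighborhood of every continuous covariance function with a $k^*$-factor decomposition. We show that this can fail with two predictors, and we replace it with a necessary and sufficient condition. The condition covers the mean and covariance jointly and requires only that the model be well defined. For $p$ responses and a $d$-dimensional predictor space, $\min(p,k^*+d)$ factors always suffice, and this number is best possible for all $p$, $k^*$ and $d$. In integrated norms $k^*$ factors suffice, but learning can be slow. For $d\le k^*$ periodic predictors, analytic truths of constant factor rank, and $k^*\le k<\min(p,k^*+d)$, the worst-case posterior contraction rate is exactly $(\log n/n)^{\nu/\{2(\nu+d+1)\}}$, where $\nu=k-k^*+1$. For larger $k$ the rate is parametric up to logarithms.

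**Keywords:** covariance regression, Gaussian process, latent factor model, posterior contraction, prior support, vector bundle

## 1. Introduction

Correlations among multivariate measurements often change with location, season or experimental condition. When the response has many components, it is common to describe these changes through a few latent factors whose loadings vary with the predictors. The analyst must then choose the number of factors. A natural rule is to use as many as are needed at any single predictor value.

A small example shows that this rule can fail. Let $x=|x|(\cos u,\sin u)'$ range over the unit disc, and put
$$\Sigma^*(x)=I_2+|x|\,w(u)w(u)',\qquad w(u)=(\cos(u/2),\ \sin(u/2))'. \tag{1}$$
This function is continuous, and one factor describes it at every $x$. Suppose that $\lambda(x)\lambda(x)'+D$, with $\lambda$ continuous and $D$ diagonal, is at spectral distance less than $1/2$ from $\Sigma^*(x)$ for all $x$. Evaluating at the center gives $D\prec\frac32I_2$. On the boundary $w'\Sigma^*w=2$, so $w'\lambda$ cannot vanish there. But $w'\lambda$ changes sign as $u$ runs from $0$ to $2\pi$, a contradiction. Hence no one-factor model with continuous loadings comes uniformly close to (1).

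More generally, consider a response in $\Re^p$ and a predictor in a compact set $\mathcal X\subset\Re^q$. Gelfand et al. (2004) and Wilson and Ghahramani (2011) built covariance processes from products of Gaussian processes. Fox and Dunson (2015) added a low-rank structure, and their Theorem 2 asserts large support whenever the number of factors is at least the pointwise factor rank. Example (1) meets the hypotheses of that theorem and violates its conclusion. The difficulty lies in their equation (15), which passes from positive probability of several local events to positive probability of their intersection. The statement becomes true if one assumes continuous true loadings, but this leaves open which covariance functions have them.

Later theory starts from a well-behaved factorization. Lan et al. (2020) obtain posterior contraction for Gaussian process priors on a full Cholesky factor. Hardcastle et al. (2026) obtain rates for spline loadings over time, assuming smooth true loadings and a known number of factors. Neither addresses how many factors a given covariance function requires, or what happens with fewer.

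We answer these questions for the Fox–Dunson prior. Our contributions are:

1. *The exact support* of the joint prior on mean and covariance, with no moment or rank assumption on the coefficient prior (Theorem 3).
2. *The optimal number of factors* for large support, in terms of the dimension of the predictor space (Theorems 5 and 6).
3. *The exact cost of using fewer factors*, in prior mass and in posterior contraction rate, for periodic predictors (Theorem 7).

Several of our tools have precedents. Approximate factorization of matrix-valued functions is a real version of Cuntz comparison in operator algebras, and Lemma 8 adapts a standard argument from that field (Rørdam, 1992). Toms (2009) and Robert and Tikuisis (2011) prove comparison theorems for complex matrices, where a rank gap of about $d/2$ suffices. Characteristic classes obstruct comparison in Villadsen (1998) and Elliott and Niu (2013). The use of one Gaussian sketch for all predictor values, combined with Fubini's theorem, is from Kressner and Lam (2023). Our posterior lower bound follows the method of Castillo (2008).

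Section 2 recalls the prior and describes its support. Section 3 gives the rates, and Section 4 lists what remains open. Proofs are in Appendices A and B.

## 2. Covariance Regression Priors

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_\infty$ for its supremum over $\mathcal X$. A function is in the *support* of a prior if each of its uniform neighborhoods has positive probability.

### 2.1 Model Specification

The model of Fox and Dunson (2015) is $y\mid x\sim \mathrm N_p(\mu(x),\Sigma(x))$, with
$$\mu(x)=\Lambda(x)\psi(x),\qquad \Sigma(x)=\Lambda(x)\Lambda(x)'+\Sigma_0,\qquad \Lambda(x)=\Theta\xi(x). \tag{2}$$
Here $\Theta$ is $p\times L$ with $L\le\infty$, $\xi(x)$ is $L\times k$, $\psi(x)\in\Re^k$, and $\Sigma_0=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$.

### 2.2 Prior Specification

Under the prior $\Pi$, the components $\Theta,\xi,\psi,\Sigma_0$ are independent. The entries of $\xi$ are independent $\mathrm{GP}(0,c)$ processes, where $c(x,x')=\exp(-\kappa|x-x'|^2)$ and $\kappa>0$ is fixed. The entries of $\psi$ have the same form, possibly with another $\kappa$. The precisions $\sigma_j^{-2}$ are independent $\mathrm{Ga}(a_\sigma,b_\sigma)$. We impose the first of the following conditions throughout, and the second only where stated.

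**Assumption 2.1** *Almost surely, $\sum_{j,\ell}\theta_{j\ell}^2<\infty$.*

**Assumption 2.2** *$\Pi(\mathrm{rank}\,\Theta=p)>0$.*

Assumption 2.1 is necessary for the series $\Theta\xi(x)$ to converge. It is weaker than the condition $\sum_\ell E|\theta_{j\ell}|<\infty$ used by Fox and Dunson. Their default prior is the multiplicative gamma process of Bhattacharya and Dunson (2011):
$$\theta_{j\ell}\sim \mathrm N(0,\phi_{j\ell}^{-1}\tau_\ell^{-1}),\qquad \phi_{j\ell}\sim\mathrm{Ga}(\gamma/2,\gamma/2),\qquad \tau_\ell=\delta_1\cdots\delta_\ell, \tag{3}$$
with $\delta_1\sim\mathrm{Ga}(a_1,1)$ and $\delta_h\sim\mathrm{Ga}(a_2,1)$ for $h\ge2$. Under (3), the variables $\tau_\ell^{1/2}\theta_{j\ell}$ are i.i.d. Student $t$, and $\ell^{-1}\log\tau_\ell\to E\log\delta_2$ almost surely. So for $L=\infty$, Assumption 2.1 holds whenever $E\log\delta_2>0$, for instance if $a_2\ge1.47$. Assumption 2.2 holds whenever $L\ge p$.

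### 2.3 Properties

#### 2.3.1 Exact Support

We need two notions of low rank. The first is the pointwise notion of Fox and Dunson.

**Definition 1** *$\Sigma^*$ is **$k^*$-decomposable** if, for some constant diagonal $D\succeq0$, the matrix $\Sigma^*(x)-D$ is positive semidefinite with rank at most $k^*$ for every $x$.*

The second asks that the leading eigenspaces be spanned in a continuous way.

**Definition 2** *Let $T$ be a continuous positive semidefinite matrix function on $\mathcal X$. Let $E_t(x)$ be the span of the eigenvectors of $T(x)$ with eigenvalue at least $t$. We call $T$ **$k$-spannable** if, for each $t>0$, there is a continuous $G:\mathcal X\to\Re^{p\times k}$ such that*
$$G(x)'v\neq0\quad\text{for all }x\in\mathcal X\text{ and all nonzero }v\in E_t(x). \tag{4}$$

If $T$ has constant rank, this says that $k$ continuous vector fields span the range of $T(x)$ at every $x$.

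Let $Q_\Theta$ be the orthogonal projection onto the column space of $\Theta$. Let $\mathcal Q$ be the support of its distribution, a compact set of projections.

**Theorem 3** *A continuous pair $(\mu^*,\Sigma^*)$ is in the support of the prior on $(\mu,\Sigma)$ if and only if there are a diagonal $D\succeq0$ and $Q\in\mathcal Q$ such that $\Sigma^*-D\succeq0$ on $\mathcal X$ and the function*
$$T=\Sigma^*-D+\mu^*\mu^{*\prime}$$
*is $k$-spannable and satisfies $QT=T$. A continuous $\Sigma^*$ is in the support of the prior on $\Sigma$ if and only if this condition holds with $\mu^*=0$.*

In words, the coefficient prior affects the support only through the column space of $\Theta$. The number of factors affects it only through the way the eigenspaces of $T$ turn as $x$ varies.

**Remark 4** *Assumption 2.2 is equivalent to $I_p\in\mathcal Q$, and under it the constraint $QT=T$ disappears. Under (3) with $L<p$, the set $\mathcal Q$ consists of all projections of rank $L$. The constraint then says that the ranges of the matrices $T(x)$ together span at most $L$ dimensions. Theorem 3 therefore also gives the support of the truncated priors used in computation.*

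#### 2.3.2 Number of Factors

We now turn the criterion into a rule for choosing $k$. Let $\dim\mathcal X$ denote covering dimension, which is the usual dimension for manifolds and polyhedra.

**Theorem 5** *Suppose that Assumption 2.2 holds. Let $\Sigma^*$ be continuous and $k^*$-decomposable, and put $d=\min(\dim\mathcal X,\,q-1)$.*

*(a) If $k\ge\min(p,k^*+d)$, then $\Pi(\|\Sigma-\Sigma^*\|_\infty<\epsilon)>0$ for all $\epsilon>0$. When $q=3$ and $k^*=1$, it is enough that $k\ge2$.*

*(b) If $k\ge\min(p,k^*+d+1)$, then $(\mu^*,\Sigma^*)$ is in the joint support for every continuous $\mu^*$.*

*(c) If $k\ge k^*$, then $\Pi(\int\|\Sigma-\Sigma^*\|^s\,dm<\epsilon)>0$ for all $\epsilon>0$, all $0<s<\infty$ and all Borel probability measures $m$ on $\mathcal X$.*

For a scalar predictor $d=0$, so part (a) establishes the assertion of Fox and Dunson in that case. Part (b) shows that sharing the loadings between the mean and the covariance costs at most one factor.

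To state a converse, fix $1\le k^*\le p$. We say that $k$ *fails on* $\mathcal X$ if some continuous $k^*$-decomposable $\Sigma^*$ with $I_p\preceq\Sigma^*\preceq2I_p$ satisfies
$$\Pi(\|\Sigma-\Sigma^*\|_\infty<1/2)=0$$
for every choice of the prior on $\Theta$.

**Theorem 6** *(a) For every $d\ge0$, there is a compact $d$-dimensional subset of a Euclidean space on which every $k<\min(p,k^*+d)$ fails.*

*(b) If $\mathcal X\subset\Re^q$ has an interior point, then $k$ fails on $\mathcal X$ whenever*
$$k<\min\Big\{p,\ k^*+q-1,\ k^*+\Big\lfloor\frac{k^*+q-1}2\Big\rfloor\Big\}. \tag{5}$$

The constant function $\frac32I_p$ is within $1/2$ of any such $\Sigma^*$. Thus, when $k$ fails, the model approximates $\Sigma^*$ no better in the uniform norm than a homoscedastic model with no factors.

For a predictor space with an interior point, such as a cube, Theorems 5 and 6 match if $q\le3$ or $k^*\ge q-1$. The right side of (5) is then exactly the number of factors required. For example, a planar region requires $\min(p,k^*+1)$.

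## 3. Rates for Periodic Predictors

By Theorem 5(c), the obstruction does not affect support in integrated norms. It does affect how much prior mass lies near the truth. We quantify this for $d\ge1$ periodic predictors, such as time of day and time of year, encoded as
$$\mathcal X=\{(\cos u_1,\sin u_1,\dots,\cos u_d,\sin u_d):u\in\Re^d\}.$$

Let $m$ be the uniform distribution on $\mathcal X$. The data $\mathcal D_n$ are $n$ independent pairs with $x_i\sim m$ and $y_i\mid x_i\sim\mathrm N_p(0,\Sigma^*(x_i))$. We fit (2) with the mean set to zero, using the prior (3) with $p\le L\le\infty$. The loss is
$$\rho(\Sigma)=\Big(\int\min\{1,\|\Sigma-\Sigma^*\|^2\}\,dm\Big)^{1/2}.$$

**Theorem 7** *Let $\Sigma^*=S+D^*$, where $D^*$ is diagonal and positive definite, and $S$ is real analytic and positive semidefinite with constant rank $k^*\ge1$. For $k\ge k^*$, put*
$$\nu=k-k^*+1,\qquad \epsilon_n=\Big(\frac{\log n}{n}\Big)^{\frac{\nu}{2(\nu+d+1)}}.$$
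*The following statements hold for some $C<\infty$ and all small $\epsilon$, with limits in probability.*

*(a) For every such $\Sigma^*$,*
$$-\log\Pi(\rho\le\epsilon)\le C\epsilon^{-2(d+1)/\nu}\log(1/\epsilon),\qquad \Pi(\rho>C\epsilon_n\mid\mathcal D_n)\to0.$$

*(b) If $S$ is $k$-spannable, and in particular if $k\ge\min(p,k^*+d)$, then*
$$-\log\Pi(\|\Sigma-\Sigma^*\|_\infty\le\epsilon)\le C\log^{d+2}(1/\epsilon),\qquad \Pi\Big(\rho^2>C\,\frac{\log^{d+2}n}{n}\ \Big|\ \mathcal D_n\Big)\to0.$$

*(c) If $k<p$ and $\nu\le\min(d,k^*)$, then there is such a $\Sigma^*$ for which*
$$-\log\Pi(\rho\le\epsilon)\ge C^{-1}\epsilon^{-2(d+1)/\nu}\log(1/\epsilon),\qquad \Pi(\rho<\epsilon_n/C\mid\mathcal D_n)\to0.$$

When $k^*\ge d$, parts (b) and (c) together cover every $k\ge k^*$. For one seasonal predictor, one true factor and $p\ge2$, fitting one factor can give the rate $(\log n/n)^{1/6}$. Fitting two gives $n^{-1/2}$ up to logarithms.

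The exponent has a geometric explanation. With too few factors, the fitted loadings must degenerate along a set of codimension $\nu$. Confining the error to within $1/N$ of that set leaves a squared loss of order $N^{-\nu}$. It requires frequencies up to $N$, which cost $N^{d+1}\log N$ in log prior mass. The power $d+1$ is the familiar small ball exponent of the squared exponential kernel (van der Vaart and van Zanten, 2011). The new quantity is $\nu$, which limits the rate even though the truth is analytic.

## 4. Discussion

The number of factors needed in a covariance regression depends on the predictor space as well as on the pointwise rank. Adding $d$ factors removes every obstruction, and this number does not grow with $p$. The proof of Theorem 6 uses only continuity of the loadings, so it applies equally to spline and other continuous specifications.

Some cases remain open. For cubes with $q\ge4$ and $k^*<q-1$, our bounds determine the number of extra factors only to within a factor of two. The rates in Theorem 7 concern periodic predictors, a known mean and fixed $p$, and we have not shown that they are sharp when $k^*<\nu\le d$.

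## Appendix A: Proofs of the Support Theorems

Put $\Omega=\Theta\Theta'$, and let $Z$ be a $p\times k$ matrix of independent $\mathrm{GP}(0,c)$ processes, independent of $\Theta$. Given $\Theta$, a finite block of the series $\sum_\ell\theta_{\cdot\ell}\xi_{\ell\cdot}$ has the law of $(\sum_\ell\theta_{\cdot\ell}\theta_{\cdot\ell}')^{1/2}Z$, with the sum over the same block. By Assumption 2.1, the series converges in probability in the uniform norm. Its terms are conditionally independent, so it also converges almost surely. We may therefore take
$$\Lambda=\Omega^{1/2}Z. \tag{6}$$

The reproducing kernel Hilbert space (RKHS) of $c$ is dense in $C(\mathcal X)$ (Steinwart, 2001). The support of a centered Gaussian measure is the closure of its RKHS (van der Vaart and van Zanten, 2008). Hence $Z$ and $\psi$ have full support. Given $\Theta$, the support of $\Lambda$ is the set of continuous $F$ with $Q_\Theta F=F$.

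For a symmetric matrix $A$, we write $A_+$ for its positive part and $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for its eigenvalues.

**Lemma 8** *$T$ is $k$-spannable if and only if it is a uniform limit of functions $FF'$ with $F:\mathcal X\to\Re^{p\times k}$ continuous. In that case, the columns of $F(x)$ can be taken in the range of $T(x)$.*

**Proof** Suppose $\|T-FF'\|_\infty<t$. For a unit vector $v\in E_t(x)$ we have $|F'v|^2>v'Tv-t\ge0$, so $G=F$ satisfies (4).

Conversely, let $G$ satisfy (4). Since $E_t(x)=\ker(tI-T(x))_+$, the pairs $(x,v)$ with $v\in E_t(x)$ and $|v|=1$ form a compact set. Hence there is $s>0$ with $|G(x)'v|\ge s|v|$ for all $x$ and all $v\in E_t(x)$. For $\eta>0$, put
$$R=\{(T-tI)_+\}^{1/2},\qquad M=RGG'R,\qquad F=R(M+\eta I)^{-1/2}RG.$$
The range of $R$ lies in $E_t$, so $M\succeq s^2R^2$. Therefore
$$0\preceq R^2-FF'=\eta R(M+\eta I)^{-1}R\preceq\eta R(s^2R^2+\eta I)^{-1}R\preceq\eta s^{-2}I. \tag{7}$$
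Thus $\|T-FF'\|_\infty\le t+\eta/s^2$. Choose $t$ small and then $\eta$ small. ■

**Proof** [Proof of Theorem 3] *Necessity.* A pair in the support is a uniform limit of pairs $(\Lambda_n\psi_n,\Lambda_n\Lambda_n'+D_n)$, where $\Lambda_n$ and $\psi_n$ are continuous and $Q_n\Lambda_n=\Lambda_n$ for some $Q_n\in\mathcal Q$. The diagonal matrices $D_n\succeq0$ are bounded. Along a subsequence, $D_n\to D$ and $Q_n\to Q\in\mathcal Q$. Then $\Sigma^*-D=\lim\Lambda_n\Lambda_n'\succeq0$.

Put $F_n=\Lambda_n(I+\psi_n\psi_n')^{1/2}$. Then $F_nF_n'\to T$ uniformly. Hence $QT=T$, and $T$ is $k$-spannable by Lemma 8. For the marginal prior on $\Sigma$, use the same argument with $\psi_n$ replaced by zero.

*Sufficiency.* Put $S=\Sigma^*-D$, fix $\eta>0$, and let $W=(T+\eta I)^{-1}$. Since $S\preceq T$ and $\mu^*\mu^{*\prime}\preceq T$, both $\|\eta WS^{1/2}\|^2$ and $|\eta W\mu^*|^2$ are at most $\eta^2\|WTW\|\le\eta$. Because $TW=I-\eta W$, it follows that
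$$(TW\mu^*,\ TWSWT)\to(\mu^*,S)\quad\text{uniformly as }\eta\to0. \tag{8}$$

By Lemma 8, choose $F$ with $QF=F$ and $FF'$ close to $T$. For $\delta>0$, define the continuous functions
$$B=F'WSWF+\delta I_k,\qquad\Lambda_1=FB^{1/2},\qquad\psi_1=B^{-1/2}F'W\mu^*.$$
Then
$$\Lambda_1\psi_1=FF'W\mu^*,\qquad\Lambda_1\Lambda_1'=FF'WSWFF'+\delta FF'.$$
Choosing $\eta$, then $F$, then $\delta$, and using (8), we make $(\Lambda_1\psi_1,\Lambda_1\Lambda_1'+D)$ arbitrarily close to $(\mu^*,\Sigma^*)$.

It remains to show that $(\Lambda_1,\psi_1,D)$ is in the support of $(\Lambda,\psi,\Sigma_0)$. By independence, we can treat the components separately, and only $\Lambda_1$ needs an argument. With positive probability, $Q_\Theta$ lies in any given neighborhood of $Q$. Then $Q_\Theta\Lambda_1$ is close to $Q\Lambda_1=\Lambda_1$ and belongs to the conditional support of $\Lambda$. ■

We use two standard facts about a real vector bundle $E$ of rank $r$ (Steenrod, 1951; Milnor and Stasheff, 1974).

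- **(V1)** Over a space homotopy equivalent to a finite complex of dimension at most $e$, the bundle $E$ embeds in the trivial bundle of rank $r+e$.
- **(V2)** If the inverse of the total Stiefel–Whitney class of $E$ is nonzero in degree $e$, then $E$ does not embed in a trivial bundle of rank less than $r+e$.

**Lemma 9** *Let $T$ be continuous and positive semidefinite, with rank at most $r$. Then $T$ is $k$-spannable if $k\ge\min(p,\,r+\dim\mathcal X,\,r+q-1)$. The same holds if $r=1$, $q=3$ and $k\ge2$.*

**Proof** If $k\ge p$, take $G=(I_p\ \ 0)$. We may therefore assume $1\le r<p$. By Lemma 8, it suffices to approximate $T$ uniformly by $k$-spannable functions. The map
$$\pi(A)=\big(A-\max\{\lambda_{r+1}(A),0\}I\big)_+$$
is a continuous semialgebraic retraction of the symmetric matrices onto the positive semidefinite matrices of rank at most $r$.

We use a dimension count for semialgebraic sets (Bochnak et al., 1998). Let $\mathcal W$ be a semialgebraic set of pairs $(x,v)$ with $|v|=1$ and $\dim\mathcal W<k$. Let $G_0$ be a polynomial $p\times k$ matrix function. The triples $(x,v,H)$ with $(x,v)\in\mathcal W$ and $(G_0(x)+H)'v=0$ form a set of dimension at most $\dim\mathcal W+(p-1)k<pk$. Hence, for almost every $H\in\Re^{p\times k}$,
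$$(G_0(x)+H)'v\ne0\quad\text{for all }(x,v)\in\mathcal W. \tag{9}$$

*The case $k\ge r+\dim\mathcal X$.* Take a finite open cover of $\mathcal X$ with small mesh, in which no point lies in more than $\dim\mathcal X+1$ sets. Choose a point $x_i$ in each set. A subordinate partition of unity defines a map $f$ from $\mathcal X$ to the nerve $Y$ of the cover, a finite complex of dimension at most $\dim\mathcal X$. In barycentric coordinates on $Y$, put $\tilde T(z)=\pi(\sum_iz_iT(x_i))$. As the mesh shrinks, $\tilde T\circ f\to T$ uniformly.

The pairs $(z,v)$ with $v$ a unit vector in the range of $\tilde T(z)$ form a semialgebraic set of dimension at most $\dim\mathcal X+r-1<k$. By (9) with $G_0=0$, a constant matrix satisfies (4) for $\tilde T\circ f$ and every $t$.

*The case $k\ge r+q-1$.* By polynomial approximation, we may assume $T=\pi\circ A$, with $A$ a symmetric polynomial matrix on $\Re^q$. Fix $t>0$. Over the open set $U=\{x\in\Re^q:\lambda_r(T(x))>0\}$, the range of $T$ is a vector bundle $E$ of rank $r$. The compact set $\{x\in\mathcal X:\lambda_r(T(x))\ge t\}$ lies in a finite union $Y\subset U$ of closed cubes from a fine grid.

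The set $Y$ deformation retracts onto a complex of dimension at most $q-1$. To see this, repeatedly take a remaining $q$-cube with largest first coordinate and collapse it through its free face in that direction. By (V1), $E|_Y$ embeds in $Y\times\Re^k$. Composing the embedding with the orthogonal projection onto $E$ gives a continuous $G_0$ such that $G_0(x)'$ is injective on $E(x)$ for all $x\in Y$. By compactness, this property survives small uniform perturbations. So we may take $G_0$ to be polynomial, and the property holds for $G_0+H$ when $H$ is small.

Where $\lambda_r(T(x))<t$, we have $\dim E_t(x)\le r-1$. The set
$$\mathcal W=\{(x,v):x\in\Re^q,\ \lambda_r(T(x))<t,\ v\in E_t(x),\ |v|=1\}$$
thus has dimension at most $q+r-2<k$. For a small $H$ satisfying (9), the function $G_0+H$ satisfies (4) on all of $\mathcal X$.

*The case $r=1$, $q=3$.* Here $\mathcal W$ is empty, so we need only embed $E|_Y$ in $Y\times\Re^2$. By Alexander duality, $H^2(Y;\mathbb Z)\cong\tilde H_0(S^3\setminus Y;\mathbb Z)$ is torsion free. Hence the first Stiefel–Whitney class of $E|_Y$ lifts to an integral class, which is represented by a map $Y\to S^1$. Real line bundles are classified by their first Stiefel–Whitney class. So $E|_Y$ is a pullback of the Möbius bundle, which embeds in the trivial bundle of rank two. ■

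**Proof** [Proof of Theorem 5] Let $D$ be as in Definition 1 and put $S=\Sigma^*-D$. Parts (a) and (b) follow from Theorem 3 with $Q=I_p$ and Lemma 9, since $S$ has rank at most $k^*$ and $S+\mu^*\mu^{*\prime}$ has rank at most $k^*+1$.

For (c), let $G$ be a standard Gaussian $p\times k$ matrix. For each $x$, the map $G'$ is almost surely injective on the range of $S(x)$. By Fubini's theorem, some fixed $G$ has this property for $m$-almost every $x$. Define $F$ as in Lemma 8, with $R=S^{1/2}$. Then $0\preceq FF'\preceq S$ everywhere. Applying (7) pointwise shows that $FF'\to S$ almost everywhere as $\eta\to0$. By dominated convergence, $\int\|FF'-S\|^s\,dm\to0$. Each function $FF'+D$ is in the support by Theorem 3. ■

**Lemma 10** *Let $K\subset Y\subset\mathcal X$ be compact. Let $S$ be continuous and positive semidefinite, and suppose that each diagonal entry of $S$ vanishes somewhere on $Y$. Suppose also that $S$ is a projection on $K$, and that its range bundle there does not embed in $K\times\Re^k$. Then, for every continuous $p\times k$ function $F$ and every diagonal $D$,*
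$$\sup_{x\in Y}\|F(x)F(x)'+D-I_p-S(x)\|\ge1/2.$$

**Proof** Suppose the supremum is $\delta<1/2$. At a zero of $S_{jj}$ we get $D_{jj}\le1+\delta$. For $x\in K$ and a unit vector $v$ in the range of $S(x)$, it follows that $|F(x)'v|^2\ge2-\delta-(1+\delta)>0$. So $v\mapsto F(x)'v$ embeds the range bundle in $K\times\Re^k$, a contradiction. ■

**Proof** [Proof of Theorem 6] Write $r=k^*$. Put $e=\min(p-r,d)$ in part (a), and $e=\min\{p-r,\,q-1,\,\lfloor(r+q-1)/2\rfloor\}$ in part (b). We must show that every $k<r+e$ fails.

If $e=0$, let $K$ be a point and $E=\Re^r$. Otherwise put
$$j=\min(e,r)-1,\qquad l=e-j,\qquad K=\mathbb{RP}^l\times(\mathbb{RP}^1)^j.$$
Let $E$ be the sum of the tautological line bundles of the $j+1$ factors and a trivial bundle of rank $r-j-1$. Write $a,b_1,\dots,b_j$ for the generators of the mod 2 cohomology of the factors. The inverse of the total Stiefel–Whitney class of $E$ is
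$$(1+a+\dots+a^l)\prod_{i=1}^j(1+b_i).$$
Its component in degree $e$ is $a^lb_1\cdots b_j\ne0$. By (V2), $E$ does not embed in $K\times\Re^k$ for $k<r+e$. By (V1), it does embed in $K\times\Re^p$. Let $P(x)$ be the orthogonal projection onto its fiber.

For (a), let $\mathcal X$ be the disjoint union of $K$ and a $d$-cube. Put $S=P$ on $K$ and $S=0$ on the cube.

For (b), Whitney's theorem embeds $\mathbb{RP}^l$ smoothly in $\Re^{2l}$. If a compact manifold embeds in $\Re^i$, its product with a circle embeds in $\Re^{i+1}$: translate it into an open half-space and rotate about the boundary. So $K$ embeds in $\Re^{2l+j}$. The number $2l+j$ equals $e+1$ or $2e-r+1$, and both are at most $q$. Place $K$ in a small ball in the interior of $\mathcal X$, and extend $P$ to a tubular neighborhood by retraction. Define $S$ by multiplying this extension by a $[0,1]$-valued cutoff that equals one on $K$ and is supported in the neighborhood.

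In both cases, $\Sigma^*=I_p+S$ is continuous and $r$-decomposable, and it lies between $I_p$ and $2I_p$. Lemma 10 applies with $Y=\mathcal X$. ■

## Appendix B: Proof of Theorem 7

We regard functions on $\mathcal X$ as periodic functions of $u$. Write $r=k^*$ and $J_N=N^{d+1}\log N$. For $j\in\mathbb Z^d$, put $|j|=\max_i|j_i|$. A *polynomial of degree $N$* means a real trigonometric polynomial with frequencies $|j|\le N$. Statements involving $N$ are for all sufficiently large integers $N$. Constants $C$ may change from line to line but do not depend on $N$ or $n$.

The kernel has Fourier coefficients $c_j=\prod_ie^{-2\kappa}\mathrm I_{|j_i|}(2\kappa)$, where $\mathrm I_l$ is the modified Bessel function. A $\mathrm{GP}(0,c)$ process can therefore be written as
$$z(u)=\sum_{j\in\mathbb Z^d}c_j^{1/2}\zeta_j\{\cos(j'u)+\sin(j'u)\},$$
with independent standard normal $\zeta_j$. The functions in braces are orthonormal. A function with coefficients $f_j$ in this basis has squared RKHS norm $\sum_jf_j^2/c_j$. The Bessel series gives $\kappa^l/l!\le\mathrm I_l(2\kappa)\le e^{\kappa^2}\kappa^l/l!$, and so
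$$\min_{|j|\le N}c_j\ge N^{-CN},\qquad\sum_{|j|>N}|j|\,c_j^{1/2}\le N^{-N/4}. \tag{10}$$

The first two lemmas give a lower bound on prior mass.

**Lemma 11** *Let $S$ be as in Theorem 7. There are $p\times k$ polynomials $F_N$ of degree at most $CN$ such that $\|F_N\|_\infty\le C$ and*
$$\int\|F_NF_N'-S\|^2\,dm\le CN^{-\nu}.$$
*If $S$ is $k$-spannable, they can be chosen with $\|F_NF_N'-S\|_\infty\le Ce^{-N}$.*

**Proof** The nonzero eigenvalues of $S$ are bounded away from zero. By the holomorphic functional calculus, $S^{1/2}$ and the projection $P$ onto the range of $S$ are real analytic. They extend to bounded holomorphic functions on a fixed strip around $\Re^d$. By Cauchy's estimate for Fourier coefficients, a periodic holomorphic function bounded by $e^{CN}$ on a fixed strip is uniformly within $e^{-N}$ of a polynomial of degree $O(N)$. It therefore suffices to construct a function $F$ of this kind with the stated bounds.

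Suppose first that $S$ is $k$-spannable. Take $G$ as in (4), with $t$ below all nonzero eigenvalues of $S$. By uniform approximation, we may take $G$ to be a polynomial. With $B=PG$, the function
$$F=S^{1/2}(BB'+I-P)^{-1/2}B$$
is real analytic, does not depend on $N$, and satisfies $FF'=S$.

In the general case, let $G$ be a standard Gaussian $p\times k$ matrix. Let $s(x)$ be the minimum of $|G'v|$ over unit vectors $v$ in the range of $S(x)$. It is distributed as the least singular value of a standard Gaussian $r\times k$ matrix $V$. We have $s^{-2}\le\mathrm{tr}\{(VV')^{-1}\}$, and each diagonal entry of $(VV')^{-1}$ is the reciprocal of a $\chi^2_\nu$ variable. Hence $\Pr(s(x)\le t)\le Ct^\nu$. Since $4\nu-2>\nu$, this gives
$$E\min\{1,(Ns(x))^{2-4\nu}\}\le CN^{-\nu}.$$
The event $\|G\|\le1$ has fixed positive probability. By Fubini's theorem, for each $N$ there is a matrix $G$ with $\|G\|\le1$ and
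$$\int\min\{1,(Ns(x))^{2-4\nu}\}\,dm\le CN^{-\nu}. \tag{11}$$

Next we approximate the sign function using a Jackson-type kernel. The function
$$h(t)=\big[\sin\{(2N+1)\arcsin t\}/t\big]^{2\nu}$$
is an even algebraic polynomial of degree $4\nu N$. It satisfies $h(t)\le t^{-2\nu}$ on $(0,1]$ and $h(t)\ge N^{2\nu}$ on $[0,1/(2N+1)]$. Put $g(t)=\int_0^th\big/\int_0^1h$. Then $g$ is odd and increasing on $[-1,1]$, and
$$0\le1-g(t)\le\min\{1,3(Nt)^{1-2\nu}\},\qquad0<t\le1. \tag{12}$$
Write $g(t)=t\varphi(t^2)$. Since $g$ has degree $O(N)$ and $|g|\le1$ on $[-1,1]$, the coefficients of $\varphi$ are bounded by $e^{CN}$.

Put $B=PG$ and $F=S^{1/2}\varphi(BB')B$. This function is holomorphic and bounded by $e^{CN}$ on the strip. For real arguments,
$$FF'=S^{1/2}\,g\big((BB')^{1/2}\big)^2\,S^{1/2}.$$
On the range of $S(x)$, the eigenvalues of $(BB')^{1/2}$ lie in $[s(x),1]$. Thus $FF'\preceq S$ and $\|S-FF'\|\le2\|S\|\{1-g(s(x))\}$. Now apply (11) and (12). ■

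**Lemma 12** *Fix $A>0$. If $F$ is a $p\times k$ polynomial of degree at most $AN$ with $\|F\|_\infty\le A$, then $\Pi(\|\Lambda-F\|_\infty\le e^{-N})\ge e^{-CJ_N}$.*

**Proof** Let $t=N^{C_0N}$. Under (3), the matrix $\delta_1^{1/2}\Theta$ is independent of $\delta_1$ and has rank $p$ almost surely. Choose $b$ so that its $p$ singular values lie in $[1/b,b]$ with probability at least $1/2$. The event $bt\le\delta_1^{-1/2}\le2bt$ has probability at least $t^{-2a_1}/C$. So, with probability at least $N^{-CN}$,
$$tI\preceq\Omega^{1/2}\preceq2b^2tI.$$

Condition on such a $\Theta$. By (10) and Parseval's identity, each entry of $\Omega^{-1/2}F$ has RKHS norm at most one if $C_0$ is large. For $f$ of RKHS norm at most one, the Cameron–Martin inequality (van der Vaart and van Zanten, 2008) gives
$$\Pr(\|z-f\|_\infty\le\eta)\ge e^{-1/2}\Pr(\|z\|_\infty\le\eta).$$
By (6), it remains to show that $\Pr(\|z\|_\infty\le\eta)\ge e^{-CJ_N}$ for $\eta=e^{-N}/(2b^2tpk)$.

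By (10), for large $C_1$ the part of $z$ with $|j|>C_1N$ has expected uniform norm at most $\eta/4$. Its norm is therefore at most $\eta/2$ with probability at least $1/2$. The remaining part is independent of it, and has norm at most $\eta/2$ if each of its $O(N^d)$ coefficients satisfies $|\zeta_j|\le\eta/C$. Since $\log(1/\eta)=O(N\log N)$, this event has probability at least $e^{-CJ_N}$. ■

The next lemma shows that a draw of moderate size is very likely to be close to a polynomial of low degree. For $R\ge3$, let
$$\mathcal B=\{\Sigma:m(\|\Sigma(x)\|\le R)\ge1/2\}.$$
Let $\mathcal F_N$ be the set of functions uniformly within $e^{-N}$ of a symmetric polynomial with degree at most $AN$ and uniform norm at most $N^{AN}$.

**Lemma 13** *For each $R$, there is $A$ such that $\Pi(\mathcal B\setminus\mathcal F_N)\le e^{-J_N}$.*

**Proof** Let $t=N^{C_0N}$, and condition on $\Theta$ in (6).

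*The case $\|\Omega\|^{1/2}>t$.* Let $v$ be a leading unit eigenvector of $\Omega$. The first entry of $v'\Lambda$ equals $\|\Omega\|^{1/2}z$, where $z\sim\mathrm{GP}(0,c)$. So $\Sigma\in\mathcal B$ implies $m(|z|\le\eta)\ge1/2$, where $\eta=R^{1/2}/t$.

Let $\Gamma$ be the regular grid of $M=(2N+1)^d$ points on the torus. The covariance matrix of $z$ on a translate $u+\Gamma$ is diagonalized by the discrete Fourier transform. Its eigenvalues are $M\sum_{i\equiv j}c_i$ for $|j|\le N$, with congruence modulo $2N+1$. By (10), they are at least $\beta=N^{-CN}$. The same lower bound holds for every principal submatrix. Bounding the Gaussian density and summing over subsets gives, for $\eta\le\beta^{1/2}$,
$$\Pr\big(|z|\le\eta\text{ at }M/4\text{ or more points of }u+\Gamma\big)\le2^M(\eta\beta^{-1/2})^{M/4}.$$

The fraction of points of $u+\Gamma$ at which $|z|\le\eta$ has average $m(|z|\le\eta)$ over $u$. If this average is at least $1/2$, the displayed event occurs for a set of $u$ of measure at least $1/4$. By Fubini's theorem and Markov's inequality,
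$$\Pi(\mathcal B\mid\Theta)\le4\cdot2^M(\eta\beta^{-1/2})^{M/4}\le e^{-J_N}$$
when $C_0$ is large.

*The case $\|\Omega\|^{1/2}\le t$.* Outside an event of probability at most $C\exp(-N^{2d+2}/2)\le e^{-J_N}$, all coefficients of all entries of $Z$ satisfy $|\zeta_j|\le N^{d+1}+|j|$. Let $F$ be the Fourier truncation of $\Lambda$ at degree $C_1N$. By (10),
$$\|F\|_\infty\le CtN^{d+1},\qquad\|\Lambda-F\|_\infty\le CtN^{d+1}N^{-C_1N/4}.$$
For large $C_1$, this gives $\|\Lambda\Lambda'-FF'\|_\infty\le e^{-N}$. On $\mathcal B$ we also have $\|\Sigma_0\|\le R$. The polynomial $FF'+\Sigma_0$ then shows that $\Sigma\in\mathcal F_N$ when $A$ is large. ■

**Lemma 14** *Suppose $r\le k<p$ and $\nu\le\min(d,r)$. There is a real analytic projection-valued function $S$ of rank $r$ such that, for $\Sigma^*=I_p+S$ and some $a>0$,*
$$\Pi(\rho^2<aN^{-\nu})\le e^{-J_N}.$$

**Proof** For $l\ge2$, put $\alpha_i=2\pi i/l$ and define $w^{(l)}:\Re\to\Re^l$ by
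$$w^{(l)}_i(u)=\cos^l\Big(\frac{u-\alpha_i}2\Big)\prod_{1\le j\le l,\ j\ne i}\sin\Big(\frac{u-\alpha_j}2\Big).$$
At $u\equiv\alpha_i$ modulo $2\pi$, this vector is a nonzero multiple of the $i$th coordinate vector. Elsewhere, at most one of its entries vanishes. Also $w^{(l)}(u+2\pi)=-w^{(l)}(u)$. Hence $w^{(l)}$ never vanishes and spans a Möbius bundle over the circle.

Since $k+1=r+\nu\ge2\nu$, we can write $k+1=l_1+\dots+l_\nu$ with all $l_i\ge2$. Let $S(u)$ be block diagonal, with blocks
$$I_{l_i}-\frac{w^{(l_i)}(u_i)\,w^{(l_i)}(u_i)'}{|w^{(l_i)}(u_i)|^2},\qquad i=1,\dots,\nu,$$
followed by a zero block of size $p-k-1$. Then $S$ is a real analytic projection of rank $r$.

Fix $u_{\nu+1},\dots,u_d$, and let $Y$ be the resulting $\nu$-dimensional torus. Each diagonal entry of $S$ vanishes somewhere on $Y$. The sum of the range bundle and the $\nu$ Möbius bundles is trivial. The inverse Stiefel–Whitney class of the range bundle is therefore $\prod_{i\le\nu}(1+b_i)$, where $b_i$ is the generator for the $i$th circle. This class is nonzero in degree $\nu$, and $k<r+\nu$. By (V2) and Lemma 10, every $\Sigma$ of the form (2) with continuous loadings satisfies $\sup_Y\|\Sigma-\Sigma^*\|\ge1/2$.

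Suppose in addition that $\Sigma\in\mathcal F_N$. Then $\Sigma-\Sigma^*$ is uniformly within $1/16$ of a symmetric polynomial $H$ of degree at most $AN$. Choose a point of $Y$ and a unit vector $v$ that maximize $|v'Hv|$. The maximum is at least $7/16$. By Bernstein's inequality, each partial derivative of $v'Hv$ along $Y$ is bounded by $AN$ times this maximum. So $|v'Hv|\ge7/32$ on a cube in $Y$ of side $1/(\nu AN)$. On that cube, $\|\Sigma-\Sigma^*\|\ge1/8$.

This holds for every slice $Y$, so Fubini's theorem gives $\rho^2\ge aN^{-\nu}$ for a constant $a>0$. Finally, $\rho\le1/2$ implies $\Sigma\in\mathcal B$. Thus the event $\rho^2<aN^{-\nu}$ is almost surely contained in $\mathcal B\setminus\mathcal F_N$, and Lemma 13 applies. ■

For the posterior we use two published results on i.i.d. sampling from a density $f^*$. Let $\bar\epsilon_n\to0$ with $n\bar\epsilon_n^2\to\infty$, and suppose that
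$$\Pi\big\{f:\ E^*\log(f^*/f)\le\bar\epsilon_n^2,\ \ E^*\log^2(f^*/f)\le\bar\epsilon_n^2\big\}\ge e^{-n\bar\epsilon_n^2}. \tag{13}$$

- **(P1)** With probability tending to one, the prior integral of the likelihood ratio is at least $e^{-3n\bar\epsilon_n^2}$ (Ghosal et al., 2000, Lemma 8.1).
- **(P2)** Suppose also that there are sets of prior probability at least $1-Ce^{-5n\bar\epsilon_n^2}$ whose Hellinger $\bar\epsilon_n$-packing numbers are at most $e^{Cn\bar\epsilon_n^2}$. Then, for some $C'$, the posterior probability of the Hellinger ball of radius $C'\bar\epsilon_n$ around $f^*$ tends to one (Ghosal and van der Vaart, 2001, Theorem 2.1).

**Proof** [Proof of Theorem 7] *Prior mass.* We have $\Pi(\|\Sigma_0-D^*\|\le e^{-N})\ge e^{-CN}$. Together with Lemmas 11 and 12, this gives an event $\mathcal A_N$ with $\Pi(\mathcal A_N)\ge e^{-CJ_N}$ on which
$$\int\|\Sigma-\Sigma^*\|^2\,dm\le CN^{-\nu}\ \text{ in case (a)},\qquad\|\Sigma-\Sigma^*\|_\infty\le Ce^{-N}\ \text{ in case (b)}.$$
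On $\mathcal A_N$, all eigenvalues of $\Sigma$ lie in a fixed compact subinterval of $(0,\infty)$. Taking $N$ of order $\epsilon^{-2/\nu}$ or $\log(1/\epsilon)$ gives the prior bounds in (a) and (b). The sufficient condition in (b) comes from Lemma 9. The prior bound in (c) follows from Lemma 14, using the largest $N$ with $aN^{-\nu}>\epsilon^2$.

*Condition (13).* Put $N_n=\lceil(n/\log n)^{1/(\nu+d+1)}\rceil$ for (a) and (c), and $N_n=\lceil\log n\rceil$ for (b). Let $\bar\epsilon_n^2=C_2J_{N_n}/n$. Then $\bar\epsilon_n^2\asymp N_n^{-\nu}\asymp\epsilon_n^2$ in the first case, and $\bar\epsilon_n^2\le Cn^{-1}\log^{d+2}n$ in the second.

The Gaussian log likelihood ratio is
$$\tfrac12\log\det(\Sigma\Sigma^{*-1})+\tfrac12y'(\Sigma^{-1}-\Sigma^{*-1})y.$$
On $\mathcal A_N$, the eigenvalue bounds imply that its first two moments are at most $C\int\|\Sigma-\Sigma^*\|^2dm$. So (13) holds when $C_2$ is large. Fix an integer $C_3\ge2$ such that $N_n'=C_3N_n$ satisfies $J_{N_n'}\ge5n\bar\epsilon_n^2$.

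*Posterior lower bound.* By Lemma 14, the set $\{\rho^2<a(N_n')^{-\nu}\}$ has prior probability at most $e^{-5n\bar\epsilon_n^2}$. The prior integral of the likelihood ratio over this set has expectation at most the same number. By (P1) and Markov's inequality, the posterior probability of the set tends to zero. This proves (c).

*Posterior upper bounds.* Choose $b$ such that $|y|>b$ has probability at most $1/8$ under the truth. Choose $R$ so large that $\mathcal A_N\subset\mathcal B$ and $\Pr(|\mathrm N(0,1)|\le bR^{-1/2})\le1/4$. Under any $\Sigma\notin\mathcal B$, the event $|y|>b$ has probability at least $3/8$. Consider the test that rejects when more than a quarter of the $|y_i|$ exceed $b$. By Hoeffding's inequality, both its error probabilities are at most $e^{-n/32}$. With (P1), this gives $\Pi(\mathcal B^c\mid\mathcal D_n)\to0$. We may therefore replace the prior by $\Pi(\cdot\mid\mathcal B)$, which still satisfies (13).

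We apply (P2) to the sets
$$\mathcal G_n=\mathcal F_{N_n'}\cap\{\Sigma:\Sigma(x)\succeq n^{-1}I\text{ for all }x\}.$$
By Lemma 13 and the gamma tails of the $\sigma_j^{-2}$,
$$\Pi(\mathcal G_n^c\mid\mathcal B)\le C\big(e^{-5n\bar\epsilon_n^2}+e^{-b_\sigma n/2}\big)\le Ce^{-5n\bar\epsilon_n^2}.$$
The polynomials that define $\mathcal F_N$ form a ball of radius $N^{AN}$ in a normed space of dimension $O(N^d)$. So $\mathcal G_n$ is covered by at most $\exp(CJ_{N_n'})\le\exp(Cn\bar\epsilon_n^2)$ of its subsets, each of uniform diameter at most $4e^{-N_n'}\le4n^{-2}$.

The Hellinger affinity of $\mathrm N_p(0,V_1)$ and $\mathrm N_p(0,V_2)$ is $\prod_i\{2\lambda_i^{1/2}/(1+\lambda_i)\}^{1/2}$, where the $\lambda_i$ are the eigenvalues of $V_2^{-1/2}V_1V_2^{-1/2}$. Up to constants depending on $p$, their squared Hellinger distance is therefore
$$\min\{1,\ \|V_2^{-1/2}(V_1-V_2)V_2^{-1/2}\|^2\}. \tag{14}$$
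By (14), each covering set has Hellinger diameter at most $C/n<\bar\epsilon_n$, so (P2) applies. Taking $V_2=\Sigma^*(x)$ in (14) and integrating shows that $\rho$ is at most a constant times the Hellinger distance to the truth. This proves the posterior statements in (a) and (b). ■
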